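# THE SHARP EXPONENTIAL PRICE OF FIXED THRESHOLDS IN 1-BIT LINEAR BANDITS WITH GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A thresholded reward carries little information when its mean is far from the threshold. If thresholds must be installed before learning starts, a designer who knows the arm features may hope to place them so that some arms are informative whatever the unknown parameter is. We determine how well this can be done for best arm identification with $K$ independent standard Gaussian features in $\mathbb R^m$, a parameter of norm at most $S$, and a fixed number $Q$ of preset thresholds per arm. We assume $K/m\to\infty$ and $(\log K)^{11}=o(m)$. With high probability, every design leaves a parameter at which all means are at distance at least $(1-o(1))r_*$ from their thresholds, where $r_*=\sqrt{\pi/2}\,Sm\log(K/m)/(QK)$. A design that ignores the features attains this value. For $r_*\ge1$ and small tolerance $\epsilon$, the minimax sample complexity, optimized jointly over designs and adaptive strategies, is therefore $m\epsilon^{-2}\log(1/\delta)$ times $\exp((1+o(1))r_*^2/2)$ under Gaussian noise, up to powers of $\log K$. Under logistic noise the factor is $\exp((1+o(1))r_*)$. The main step is an asymptotically exact bound for covering a high-dimensional ball by translates of random planks.

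**Keywords:** linear bandits, best-arm identification, 1-bit feedback, threshold design, censored Fisher information, plank coverings.

## 1 INTRODUCTION

Many measurement systems report only which side of a threshold an outcome falls on, and the threshold is set before any data exist. A comparator has its reference level built in. An inspection time is written into a study protocol. In a linear bandit of this kind, arm $k$ has a latent reward with mean $x_k^\top\theta$, and the learner sees whether that reward is below $\gamma_k$. The bit is almost deterministic unless $x_k^\top\theta$ is close to $\gamma_k$.

Because $\theta$ is shared, a small fraction of informative arms can be enough, and different arms can serve different values of $\theta$. A designer also has much freedom, with $K$ thresholds to tune against a parameter of dimension $m\ll K$. This leads to our question: *What does one-bit feedback cost when the fixed thresholds are chosen as well as possible?*

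We answer it for high-dimensional Gaussian features. The governing quantity is the *margin*, which is the distance from the means to the nearest threshold. We compute the best worst-case margin with its exact leading constant, and find that knowledge of the features does not improve it. The *censored Fisher information* at this margin then gives the exponent of the sample complexity.

### 1.1 Related Work

#### 1.1.1 Best Arm Identification with Binary Observations

With full Gaussian rewards, optimal design finds an $\epsilon$-optimal arm in $O(m\epsilon^{-2}\log(K/\delta)+K)$ pulls, regardless of $\|\theta\|$ (see Soare et al., 2014). Guarantees for generalized linear and logistic bandits involve the inverse slope of the link, either in the worst case or at the true parameter (Kazerouni & Wein, 2021; Jun et al., 2021; Liu et al., 2026).

Our starting point is Anonymous (2026), who formulate best arm identification with fixed arm-specific thresholds, building on Shah et al. (2025). They state bounds in terms of the censored Fisher information for given thresholds, and ask about optimizing the thresholds together with the allocation. We study that optimization when the available thresholds are installed in advance. Our proofs do not use their bounds.

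#### 1.1.2 Fixed and Adaptive Quantizers

For a scalar mean, a misplaced threshold causes an exponential loss (Ribeiro & Giannakis, 2006), which adaptive thresholds avoid (Kipnis & Duchi, 2022). When thresholds can be moved freely, best arm identification depends only logarithmically on the range of the means (Luong et al., 2026). Lau et al. (2026) study linear bandits with learner-chosen one-bit queries. Random dithering is a standard nonadaptive choice in one-bit compressed sensing (Dirksen & Mendelson, 2021). These works do not bound what can be achieved by fixed thresholds tailored to the features.

#### 1.1.3 Coverings by Planks

The parameters at which an arm is informative form a *plank*, the region between two parallel hyperplanes. Changing the threshold translates the plank. Planks covering a ball have total width at least its diameter (Bang, 1951). Conversely, Kupavskii & Pach (2017) construct translative coverings for arbitrary directions.

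For features of norm about $\sqrt m$ and one threshold per arm, these results place the optimal margin between orders $S\sqrt m/K$ and $Sm^{3/2}\log(K/m)/K$. We find its asymptotic value for random directions in growing dimension. The related conjecture of Makai & Pach (1983) concerns fixed dimension and is not addressed here; see also Kupavskii & Pach (2026).

### 1.2 Our Contributions and Paper Outline

All results assume Gaussian features, $K/m\to\infty$ and $(\log K)^{11}=o(m)$.

- **The optimal margin.** We prove a lower bound that holds simultaneously for all designs, including those computed from the features. A feature-independent design matches it to a factor $1+o(1)$. With one threshold per arm, that design sets every threshold to zero.

- **The exponent of the sample complexity.** For Gaussian or logistic noise, we give a lower bound for every design and strategy, and an algorithm with the same exponent. For Gaussian noise, one threshold per arm, $r_*\ge1$ and small $\epsilon$, the cost relative to $m\epsilon^{-2}\log(1/\delta)$ is
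$$\exp\Big[\Big(\frac\pi4+o(1)\Big)\Big(\frac{Sm}{K}\log\frac Km\Big)^2\Big],$$
up to powers of $\log K$.

The lower bound on the margin is the main contribution. It combines several known ideas. Constraints are added one at a time, as in the analysis of perceptrons (Talagrand, 1999). Solutions are counted near a reference point, as in local entropy methods (Baldassi et al., 2015). Exceptional arms are recorded in a certificate, in the spirit of the container method (Balogh et al., 2015; Saxton & Thomason, 2015). Shearer's inequality (Chung et al., 1986) supplies the independence that the certificate needs. The upper bound uses standard net and optimal-design arguments.

Section 2 defines the model, Section 3 describes the algorithm, and Section 4 states the results. Complete proofs are in the appendix.

## 2 PROBLEM SETUP

There are $K$ arms with known features $x_1,\dots,x_K\in\mathbb R^m$. The unknown parameter satisfies $\|\theta\|\le S$, where $S$ is known and the norm is Euclidean. A pull of arm $k$ produces the latent reward $Y=x_k^\top\theta+\xi$, where $\xi$ is fresh noise with known distribution function $F$.

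A *design* is an array $\Gamma=(\gamma_{kj})\in\mathbb R^{K\times Q}$ of preset thresholds. It is fixed before the first pull and may depend on everything except $\theta$. In each round the learner chooses a *query* $e=(k,j)$ and observes $G=\mathbf 1\{Y\le\gamma_{kj}\}$. We write $x_e=x_k$ and $\gamma_e=\gamma_{kj}$, and call $s_e=\gamma_e-x_e^\top\theta$ the *offset* of the query. Then $\Pr(G=1)=F(s_e)$, and the censored Fisher information matrix of the query is
$$I(s_e)\,x_ex_e^\top,\qquad I(s)=\frac{F'(s)^2}{F(s)(1-F(s))}.\tag{1}$$

With $Q=1$ and Gaussian noise, this is the Gaussian case of the model of Anonymous (2026). With $Q>1$, the learner also switches adaptively among the presets.

**Assumption 1. (Features and noise.)** The features are independent $N(0,\mathrm{Id}_m)$ vectors. The number $Q$ is fixed, and $(m,K)$ varies along a sequence with
$$K/m\to\infty,\qquad(\log K)^{11}/m\to0.$$
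The noise is standard Gaussian or standard logistic.

For example, $K=m^a$ is allowed for every fixed $a>1$. "With high probability" refers to the draw of the features and means with probability tending to one.

**Definition 2.** A strategy consists of an adaptive query rule, a stopping time $\tau$ and a recommendation $\hat a$. It is $(\epsilon,\delta)$-PAC if, for every $\|\theta\|\le S$, it stops almost surely and
$$\Pr{}_\theta\big(\max_kx_k^\top\theta-x_{\hat a}^\top\theta\ge\epsilon\big)\le\delta.$$
The *designed sample complexity* is
$$\mathcal T^*=\inf_\Gamma\ \inf_{(\epsilon,\delta)\text{-PAC}}\ \sup_{\|\theta\|\le S}\mathbb E_\theta[\tau].$$

**Definition 3.** The *worst-case margin* of a design is
$$R(\Gamma)=\max_{\|\theta\|\le S}\ \min_{k,j}|x_k^\top\theta-\gamma_{kj}|.$$
The *critical margin* $r_*$ is given by
$$w_*=\sqrt{\frac\pi2}\,\frac mK\log\frac Km,\qquad r_*=\frac{Sw_*}Q.\tag{2}$$

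## 3 THE PROPOSED ALGORITHM

The algorithm installs thresholds near zero, finds the queries that turn out to be informative, and estimates $\theta$ from them. It has a slack parameter $\eta\in(0,1)$, and we put $\rho=\eta/100$.

### 3.1 Threshold Design

Draw independent standard Gaussians $g_1,\dots,g_K$ once, independently of the features, and set
$$\gamma_{kj}=\rho Sg_k+(2j-Q-1)(1+7\rho)r_*.\tag{3}$$
The second term spaces the presets evenly. The small dither keeps the informative features well conditioned in the direction of $\theta$ itself.

### 3.2 Estimator under 1-Bit Data

If a query returns ones with empirical frequency $\hat p_e$, we estimate its offset by $\hat s_e=F^{-1}(\hat p_e)\in[-\infty,\infty]$. Given a probability vector $\pi$ on queries, define
$$\Sigma(\pi)=\sum_e\pi_ex_ex_e^\top,\qquad\hat\theta=\Sigma(\pi)^{-1}\sum_e\pi_ex_e(\gamma_e-\hat s_e).\tag{4}$$

### 3.3 Algorithm

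For a sufficiently large constant $C_1=C_1(\eta,Q)$, let
$$N=C_1\Big(\frac m{\epsilon^2}+K^2r_*^2\Big)\frac{\log(K/\delta)}{I((1+\eta)r_*)}.\tag{5}$$

**Algorithm 1** SCREEN-AND-ESTIMATE

1. Install the thresholds (3).
2. Ask each query $\lceil N/(KQ)\rceil$ times. Keep those with $|\hat s_e|\le(1+8\rho)r_*$.
3. Choose $\pi$, supported on the kept queries, to maximize $\lambda_{\min}(\Sigma(\pi))$.
4. Ask each kept query $N_e=\lceil(\pi_e+1/(KQ))N\rceil$ more times. Compute (4) from these new observations.
5. Return $\arg\max_kx_k^\top\hat\theta$. If $\hat\theta$ is undefined, return arm 1.

## 4 THEORETICAL GUARANTEES

In this section Assumption 1 is in force and $\eta\in(0,1)$ is fixed. The positive constants $c,C$ depend only on $\eta$ and $Q$.

**Theorem 4 (Optimal margin).** *With high probability, for all $S>0$ and all designs $\Gamma$ simultaneously,*
$$R(\Gamma)\ge(1-\eta)r_*.$$
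*With high probability, the design $\gamma_{kj}=(2j-Q-1)(1+\eta)r_*$ has $R(\Gamma)\le(1+\eta)r_*$. For $Q=1$, all thresholds of this design are zero.*

Since $\|x_k\|=(1+o(1))\sqrt m$ uniformly in $k$, the case $Q=1$ has a geometric form. Take $K$ planks of equal width with independent uniform normals. The least total width at which they can be translated to cover the unit ball is, with high probability,
$$(1+o(1))\sqrt{2\pi m}\,\log(K/m).$$

**Theorem 5 (Lower bound for every design).** *With high probability, for all $S$ with $r_*\ge1$, all $\epsilon\in(0,1]$ and all $\delta\in(0,0.1]$,*
$$\mathcal T^*\ge\frac c{\log K}\cdot\frac m{\epsilon^2}\cdot\frac{\log(1/\delta)}{I((1-\eta)r_*)}.$$

**Theorem 6 (Correctness and upper bound).** *With high probability over the features and the dither, for the same range of $S,\epsilon,\delta$, Algorithm 1 is $(\epsilon,\delta)$-PAC and always satisfies*
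$$\tau\le C\Big(\frac m{\epsilon^2}+K^2r_*^2\Big)\frac{\log(K/\delta)}{I((1+\eta)r_*)}.$$

**Corollary 7 (The price of fixed thresholds).** *With high probability, uniformly over $r_*\ge1$, $\delta\in(0,0.1]$ and $0<\epsilon\le\sqrt m/(Kr_*)$,*
$$\log\frac{\mathcal T^*}{m\epsilon^{-2}\log(1/\delta)}=\begin{cases}(1+o(1))\,r_*^2/2+O(\log\log K)&\text{for Gaussian noise},\\(1+o(1))\,r_*+O(\log\log K)&\text{for logistic noise}.\end{cases}$$
*For all $\epsilon\in(0,1]$, the same holds with $O(\log K)$ in place of $O(\log\log K)$.*

The quantity $\mathcal T^*$ is nondecreasing in $S$, so the upper bound at $r_*=1$ also covers $r_*<1$. Thus, for small $\epsilon$, fixed thresholds cost at most a logarithmic factor while $S\lesssim QK/(m\log(K/m))$. Beyond that scale the cost grows exponentially. In the Gaussian case, $Q$ presets divide the exponent by $Q^2$, while tuning them to the features changes it only by a factor $1+o(1)$.

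The proof of Theorem 4 follows the surviving volume in a small random ball as planks are removed. A plank with a fresh direction lowers the average log-volume by at most about its Gaussian probability, except on an event of probability $e^{-cm}$. This lasts until the log-volume has dropped by nearly $m\log(K/m)$, which explains (2). The difficulty is that no direction is fresh once the thresholds depend on all the features. We therefore omit each plank with a small probability. The effect of one plank then becomes insensitive to withholding a sparse random set of the others. Many unusually effective planks would consequently produce a long sequence of conditionally rare events, and a union bound over designs rules this out.

## 5 CONCLUSION

For high-dimensional Gaussian features, the exponential cost of the best fixed thresholds is set by the censored Fisher information at one explicit margin. More arms or more presets reduce this margin. Designing the thresholds from the features does not reduce it to first order. Freely adjustable thresholds have a cost logarithmic in $S$ (Luong et al., 2026), so at large $S$ no offline design with a fixed number of presets can replace them.

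**Reproducibility statement.** The paper is theoretical and reports no experiments. The appendix uses standard concentration inequalities and the change-of-measure lemma of Kaufmann et al. (2016), which is stated where it is applied.

## A DETAILED THEORETICAL ANALYSIS

Throughout, $\rho=\eta/100$, $L=\log(K/m)$ and $\ell=\log K$. Thus $L\to\infty$, $L\le\ell$ and $\ell^{11}=o(m)$. Constants depend only on $\rho$ and $Q$, and inequalities are asserted far enough along the sequence. We write $\mathbb B(z,\rho)$ for a closed ball.

By Gaussian and chi-square tail bounds, the event
$$\mathcal R=\big\{\,|x_k^\top x_l-m\mathbf 1\{k=l\}|\le10\sqrt{m\ell}\ \text{ for all }k,l\,\big\}$$
has high probability. On $\mathcal R$, every $\|x_k\|=(1+o(1))\sqrt m\le2\sqrt m$.

### A.1 Every Design Leaves a Large Margin

**Proposition 8.** *With high probability, the following holds for every array $(a_{kj})\in\mathbb R^{K\times Q}$. For a set of unit vectors $z$ of uniform measure at least $\rho$, some $\theta\in\mathbb B(z,2\rho)$ satisfies*
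$$\min_{k,j}|x_k^\top\theta-a_{kj}|\ge(1-16\rho)w_*/Q.$$

**Discretization.** On $\mathcal R$ we have $|x_k^\top\theta|\le K$ whenever $\|\theta\|\le2$. Clipping the $a_{kj}$ to $[-K,K]$ therefore does not increase any of these distances. Rounding to $K^{-2}\mathbb Z$ changes them by $o(w_*)$. So it suffices to obtain the margin $(1-15\rho)w_*/Q$ for *grid arrays*, of which there are at most $(3K^3)^{QK}$.

**Parameters.** Put
$$w=(1-14\rho)w_*,\quad p=\sqrt{2/\pi}\,w,\quad M=(1-2\rho)mL,\quad\lambda=\ell^4,\quad\alpha=\ell^{-4}.$$
Then
$$Kp=(1-14\rho)mL,\qquad\log(1/p)=(1-o(1))L,\qquad p\ge1/K.$$

For a grid array, let $A_k$ be the set of reals within distance $w/Q$ of some $a_{kj}$. Its length is at most $2w$. Let $f_k(\theta)=\mathbf 1\{x_k^\top\theta\in A_k\}$. We say that $\theta$ *violates* arm $k$ when $f_k(\theta)=1$.

**The potential.** For a unit vector $z$ and $T\subseteq[K]$, let $Z_z(T)$ be the average of $\exp(-\lambda\sum_{k\in T}f_k)$ over $\mathbb B(z,\rho)$. Let $\mu_{z,T}$ be the probability measure on that ball with density proportional to this function. With $z$ uniform on the unit sphere, define
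$$\Phi(T)=\mathbb E_z\min\{M,-\log Z_z(T)\}.$$
For $k\notin T$, define the *cost*
$$h_k(T)=\mathbb E_z\Big[\frac{\mu_{z,T}(f_k)}{1-\rho}+\lambda\,\mathbf 1\{Z_z(T)>e^{-M},\ \mu_{z,T}(f_k)>\rho\}\Big].\tag{6}$$
These satisfy
$$\Phi(T\cup\{k\})-\Phi(T)\le h_k(T),\qquad\mathbb E_z\,\mu_{z,T}(f_k)\le h_k(T)\le2\lambda.\tag{7}$$

To check the first inequality, put $s=\mu_{z,T}(f_k)$. Adding arm $k$ raises $-\log Z_z$ by $-\log(1-(1-e^{-\lambda})s)$. This is always at most $\lambda$, and it is at most $s/(1-\rho)$ when $s\le\rho$. If $Z_z(T)\le e^{-M}$, the truncated value does not change.

**Lemma 9 (Cost of a fresh arm).** *Fix a grid array, a set $U\subseteq[K]$, the features indexed by $U$, and any law of a random subset $T\subseteq U$. If $k\notin U$ and $x_k\sim N(0,\mathrm{Id}_m)$, then*
$$\Pr{}_{x_k}\big(\mathbb E_T\,h_k(T)>(1+6\rho)p\big)\le e^{-cm}.$$

*Proof.* Let $q=\lfloor\rho^2m/4\rfloor$, and let $V$ be any subspace of dimension $q$. We bound the two terms of (6) separately.

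*First term.* Let $\bar\mu=\mathbb E_{z,T}\,\mu_{z,T}$. A sample $\theta\sim\bar\mu$ is within $\rho$ of a uniform unit vector $z$. The norm of the projection of $z$ onto $V$ is a 1-Lipschitz function of $z$ with mean at most $\rho/2$. By concentration on the sphere, it exceeds $\rho$ with probability at most $e^{-cm}$. Hence
$$\bar\mu\big(\operatorname{dist}(\theta,V)<1-2\rho\big)\le e^{-cm}=o(p).$$
Lemma 13 gives $\mathbb E_{x_k}[\bar\mu(f_k)^q]\le((1+3\rho)p)^q$. By Markov's inequality, $\bar\mu(f_k)\le(1+4\rho)p$ except with probability $e^{-cm}$. The first term is then at most $(1+5.1\rho)p$.

*Second term.* Fix $(z,T)$ with $Z_z(T)>e^{-M}$, and put $D=4p/\rho$. The set of points of $\mathbb B(z,\rho)$ within $D$ of $V$ lies in the product of a $q$-ball of radius $\rho$ and an $(m-q)$-ball of radius $D$. A product of two unit balls lies in a ball of radius $\sqrt2$, so this set has relative volume at most $2^{m/2}(D/\rho)^{m-q}$.

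The density of $\mu_{z,T}$ relative to the uniform law on the ball is at most $e^M$. Since $m-q\ge(1-\rho)m$,
$$\mu_{z,T}\big(\operatorname{dist}(\theta,V)<D\big)\le e^M2^{m/2}(4p/\rho^2)^{(1-\rho)m}=e^{-(\rho-o(1))mL}\le\rho/4.$$
Lemma 13 now gives $\mathbb E_{x_k}[\mu_{z,T}(f_k)^q]\le(\rho/2)^q$, so $\Pr_{x_k}(\mu_{z,T}(f_k)>\rho)\le2^{-q}$.

After averaging over $z$ and $T$, the second term has mean at most $\lambda2^{-q}$. It exceeds $\rho p/2$ with probability at most $2\lambda2^{-q}/(\rho p)\le e^{-cm}$. Adding the two bounds and decreasing $c$ proves the lemma. □

We next allow the array to depend on the features. Let $O\subseteq[K]$ be a random set of *omitted* arms, containing each arm independently with probability $\alpha$. For $E\subseteq[K]$, $t\in[K]$ and $k\notin E$, define
$$T(E,t,k)=E\cup\big([t]\setminus(O\cup\{k\})\big),\qquad H_k(E,t)=\mathbb E_O\,h_k(T(E,t,k)).$$

**Lemma 10 (Few exceptional arms).** *With high probability, every grid array admits a set $E$ with $|E|\le K/\ell^5$ such that*
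$$H_k(E,t)\le(1+8\rho)p\qquad\text{for all }k\notin E\text{ and all }t\in[K].\tag{8}$$

*Proof.* Suppose the conclusion fails for some realization of the features and some grid array. Put $n=\lceil K/\ell^5\rceil$. Starting from $E_0=\emptyset$, repeatedly add an arm that breaks (8). This gives distinct arms $k_1,\dots,k_n$ and indices $t_1,\dots,t_n$ such that, with $E_i=\{k_1,\dots,k_i\}$,
$$H_{k_i}(E_{i-1},t_i)>(1+8\rho)p\qquad(i=1,\dots,n).$$

*Extracting a certificate.* Keep the features fixed. Form $O'\subseteq O$ by retaining each element independently with probability $\beta=\rho^2/(16\ell)$.

The variable $h^{(i)}=h_{k_i}(T(E_{i-1},t_i,k_i))$ is a function of $O$. By (7), it is at most $2\lambda/p\le K^2$ times its mean. Lemma 14 gives
$$\mathbb E\,\big|\mathbb E[h^{(i)}\mid O']-\mathbb Eh^{(i)}\big|\le\tfrac\rho2\,\mathbb Eh^{(i)}.$$
Since $(1-\rho)(1+8\rho)\ge1+6\rho$, with probability at least $1/2$ we have
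$$\mathbb E[h^{(i)}\mid O']>(1+6\rho)p.\tag{9}$$

The variable $h^{(i)}$ does not depend on whether $k_i\in O$. Thus (9) is independent of the event $k_i\in O'$, which has probability $\alpha\beta$. By averaging, there are a value of $O'$ and a set $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge\alpha\beta n/2$ such that every $i\in\mathcal I$ satisfies both $k_i\in O'$ and (9).

Call the following data a *certificate*: the grid array, the sequences $(k_i)$ and $(t_i)$, the set $O'$, and the set $\mathcal I$. There are at most
$$(3K^3)^{QK}K^{2n}4^K\le e^{CK\ell}$$
certificates.

*Probability of a fixed certificate.* Now fix a certificate and let the features be random. Put $U_i=E_{i-1}\cup([K]\setminus O')$. Given $O'$, the set $T(E_{i-1},t_i,k_i)$ is contained in $U_i$, and its law does not involve the features.

For $i\in\mathcal I$ we have $k_i\notin U_i$. By Lemma 9, conditionally on the features indexed by $U_i$, event (9) has probability at most $e^{-cm}$. Moreover, this event is determined by the features indexed by $U_i\cup\{k_i\}$, and that set is contained in $U_{i'}$ for every $i'>i$. Successive conditioning shows that (9) holds for all $i\in\mathcal I$ with probability at most
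$$e^{-cm\alpha\beta n/2}\le e^{-c'Km/\ell^{10}}.$$

Since $\ell^{11}=o(m)$, the sum over certificates tends to zero. □

**Lemma 11 (Points with few violations).** *On $\mathcal R$ and the event of Lemma 10, the following holds for every grid array. For a set of $z$ of measure at least $\rho$, some point of $\mathbb B(z,\rho)$ violates at most $2m/(\rho\ell^3)$ arms.*

*Proof.* Take $E$ from Lemma 10. For uniform $z$, the density of $x_k^\top z$ is at most $\sqrt{m/(2\pi)}/\|x_k\|$. A uniform point of $\mathbb B(z,\rho)$ is $z$ plus an independent vector, so it violates arm $k$ with probability at most $2p$. By Jensen's inequality,
$$\Phi(E)\le2\lambda p|E|\le2Kp/\ell.$$

Let $T_t=E\cup([t]\setminus O)$, with $T_0=E$. If $t\in E$, then $T_t=T_{t-1}$. Otherwise $T_{t-1}=T(E,t,t)$, and (7) and (8) bound the expected increment of $\Phi$ by $(1+8\rho)p$. Therefore
$$\mathbb E_O\,\Phi(T_K)\le(1+9\rho)Kp\le(1-5\rho)mL\le(1-3\rho)M.$$
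By Markov's inequality, $Z_z(T_K)>e^{-M}$ with probability at least $3\rho$ over $(z,O)$.

Draw $z$, $O$ and then $\theta\sim\mu_{z,T_K}$. When $Z_z(T_K)>e^{-M}$, the conditional probability that $\theta$ violates more than $2M/\lambda$ arms of $T_K$ is at most $e^{-2M}/Z_z(T_K)\le e^{-M}$.

An arm $k$ lies outside $T_K$ exactly when $k\in O\setminus E$. In that case $T_K=T(E,K,k)$, and the latter set is independent of the event $k\in O$. By (7) and (8),
$$\mathbb E\sum_{k\notin T_K}f_k(\theta)\le\alpha\sum_{k\notin E}H_k(E,K)\le\alpha mL.$$
This count exceeds $\alpha mL/\rho$ with probability at most $\rho$.

Hence, with probability at least $2\rho-e^{-M}\ge\rho$, the total number of violations is at most
$$2M/\lambda+\alpha mL/\rho\le2m/(\rho\ell^3).$$
Since $z$ is uniform, the claim follows. □

*Proof of Proposition 8.* Let $\theta$ be a point from Lemma 11, and let $W$ be the set of arms that it violates. We remove these violations by a small perturbation.

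Since $A_k$ has length at most $2w$, for each $k\in W$ there is $d_k\in[0,3w]$ such that both numbers $x_k^\top\theta\pm d_k$ lie outside $A_k$. Put $d_k=0$ for $k\notin W$. With independent uniform signs $\sigma_k$, define
$$v=\frac1m\sum_{k\in W}\sigma_kd_kx_k.$$
For each arm $l$,
$$x_l^\top v-\sigma_ld_l=\frac1m\sum_{k\in W}\sigma_kd_k\big(x_k^\top x_l-m\mathbf 1\{k=l\}\big).$$

On $\mathcal R$, the squared coefficients of this Rademacher sum total at most $900w^2|W|\ell/m\le1800w^2/(\rho\ell^2)$. By Hoeffding's inequality, its absolute value exceeds $\rho w/Q$ with probability at most $2e^{-c\ell^2}=o(1/K)$. Also $\mathbb E\|v\|^2\le36w^2|W|/m=o(1)$.

So some choice of signs gives $\|v\|\le\rho$ and places every $x_l^\top(\theta+v)$ within $\rho w/Q$ of a point outside $A_l$. Then $\theta+v\in\mathbb B(z,2\rho)$ has margin at least $(1-\rho)w/Q\ge(1-15\rho)w_*/Q$. □

### A.2 Information-Theoretic Lower Bound

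A large margin makes identification hard only if two arms are nearly tied for the top. We arrange this by applying Proposition 8 in codimension two.

*Proof of Theorem 5.* Let $V$ be the span of $x_1,x_2$. Conditionally on these two vectors, the projections of $x_3,\dots,x_K$ onto $V^\perp$ are independent standard Gaussians. The pair $(m-2,K-2)$ satisfies Assumption 1, and its value of $w_*$ differs from ours by a factor $1+o(1)$. We work on $\mathcal R$ and on the event of Proposition 8 for these projections. Fix any design. Note that $\epsilon\le1\le r_*=o(S)$.

*Two contenders.* Define $v_\pm\in V$ by $x_1^\top v_\pm=1$ and $x_2^\top v_\pm=\pm1$. On $\mathcal R$, their coefficients in the basis $x_1,x_2$ have absolute value $(1+o(1))/m$. Hence
$$\|v_\pm\|\le2/\sqrt m,\qquad|x_k^\top v_\pm|\le40\sqrt{\ell/m}\quad(k\ge3).\tag{10}$$

Arms 1 and 2 have $2Q$ presets in total. So we can choose $b\in[10\rho S\sqrt m,\,11\rho S\sqrt m]$ at distance at least $\rho S\sqrt m/(5Q)$ from all of them.

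*The other arms.* Put $S'=(1-25\rho)S$, and apply Proposition 8 to the array
$$a_{kj}=(\gamma_{kj}-b\,x_k^\top v_+)/S',\qquad k\ge3.$$
By concentration on the sphere, all but an $o(1)$ fraction of unit vectors $z\in V^\perp$ satisfy $\max_k|x_k^\top z|\le\rho\sqrt m$. We may therefore choose such a $z$, together with $\vartheta\in V^\perp\cap\mathbb B(z,2\rho)$ of margin at least $(1-17\rho)w_*/Q$. Define
$$\theta_\pm=bv_++S'\vartheta\pm\epsilon v_-.$$
Both parameters are admissible, because
$$\|\theta_\pm\|\le22\rho S+(1-25\rho)(1+2\rho)S+o(S)\le S.$$

Under $\theta_\pm$, arm 1 has mean $b\pm\epsilon$ and arm 2 has mean $b\mp\epsilon$. For $k\ge3$ we have $|x_k^\top\vartheta|\le5\rho\sqrt m$, so by (10) the mean of arm $k$ is at most $6\rho S\sqrt m$. Thus the only acceptable recommendation is arm 1 under $\theta_+$ and arm 2 under $\theta_-$.

*Information per query.* Consider the segment from $\theta_-$ to $\theta_+$.

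- An offset of an arm $k\ge3$ changes by at most $80\epsilon\sqrt{\ell/m}=o(1)$. Its absolute value stays at least $(1-43\rho)r_*\ge(1-\eta)r_*$.
- An offset of arm 1 or 2 changes by $2\epsilon$. Its absolute value stays at least $\sqrt m\,r_*$, since $r_*=o(S)$.

By Lemma 15(a,b), every query $e$ satisfies
$$\mathrm{KL}_e(\theta_+\,\|\,\theta_-)\le C\,\frac{\epsilon^2\ell}m\,I((1-\eta)r_*).$$

Let $n_e(\tau)$ count the uses of query $e$, and let $\mathrm{kl}$ denote binary relative entropy. Lemma 1 of Kaufmann et al. (2016) states that every event $\mathcal A$ determined at the stopping time satisfies
$$\sum_e\mathbb E_{\theta_+}[n_e(\tau)]\,\mathrm{KL}_e(\theta_+\,\|\,\theta_-)\ge\mathrm{kl}\big(\Pr{}_{\theta_+}(\mathcal A),\Pr{}_{\theta_-}(\mathcal A)\big).$$
For $\mathcal A=\{\hat a=1\}$, the right side is at least $\mathrm{kl}(1-\delta,\delta)\ge\frac12\log(1/\delta)$. Dividing by the bound on $\mathrm{KL}_e$ proves the theorem. □

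### A.3 Correctness and Stopping-Time Upper Bound

Let $y_k=(x_k,g_k)\sim N(0,\mathrm{Id}_{m+1})$.

**Lemma 12 (Informative arms are well conditioned).** *With high probability, for every unit vector $u\in\mathbb R^{m+1}$ there is a nonempty $B\subseteq[K]$ such that:*

1. *$|y_k^\top u|\le(1+5\rho)w_*$ for all $k\in B$;*
2. *$|B|^{-1}\sum_{k\in B}(y_k^\top v)^2\ge c$ for all unit $v$ with $\operatorname{dist}(v,\mathbb Ru)\ge\rho/2$.*

*Proof.* A fixed set of $m$ rows $y_k$ has operator norm above $4\sqrt{mL}$ with probability at most $e^{-2mL}$. There are at most $e^{m(L+1)}$ such sets. So, with high probability,
$$\#\{k:|y_k^\top d|>4\sqrt L\,\|d\|\}<m\qquad\text{for every }d\in\mathbb R^{m+1}.\tag{11}$$

Take nets $\mathcal N_1,\mathcal N_2$ of the unit sphere with meshes $m/K$ and $1/L$. They can be chosen so that
$$|\mathcal N_1||\mathcal N_2|\le(9KL/m)^{m+1}=e^{(1+o(1))mL}.$$

For $u_0\in\mathcal N_1$, let $B_0=\{k:|y_k^\top u_0|\le(1+4\rho)w_*\}$. Its size is binomial with mean $(1+4\rho+o(1))mL$. By Chernoff's bound, it exceeds $10mL$ with probability at most $e^{-2mL}$.

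Let $v_0\in\mathcal N_2$ satisfy $\operatorname{dist}(v_0,\mathbb Ru_0)\ge\rho/4$. Given $y_k^\top u_0$, the probability that $|y_k^\top v_0|\le\rho^2/4$ is at most $\rho$. So the number of $k\in B_0$ with $|y_k^\top v_0|>\rho^2/4$ is binomial with mean between $(1+2\rho)mL$ and $2mL$. For a small enough constant $\kappa>0$, this number is at most $\kappa mL$ with probability at most
$$e^{-(1+2\rho)mL}(2e/\kappa)^{\kappa mL}\le e^{-(1+\rho)mL}.$$
By a union bound, with high probability neither bad event occurs for any net point or admissible pair.

Given $u$, take a nearest $u_0\in\mathcal N_1$. Obtain $B$ from $B_0$ by deleting the arms with $|y_k^\top(u-u_0)|>4\sqrt L\,m/K$. By (11), fewer than $m$ arms are deleted. Since $4\sqrt L\,m/K=o(w_*)$, the first claim holds.

Given $v$ as in the second claim, a nearest $v_0\in\mathcal N_2$ has $\operatorname{dist}(v_0,\mathbb Ru_0)\ge\rho/4$. Applying (11) to $v-v_0$ shows that at least $\kappa mL-2m\ge\kappa mL/2$ arms of $B$ satisfy $|y_k^\top v|\ge\rho^2/8$. Since $|B|\le10mL$, the second claim follows, and $B$ is nonempty. □

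*Proof of Theorem 6.* Work on $\mathcal R$ and the event of Lemma 12, and fix $\|\theta\|\le S$. The algorithm uses at most $3N+2KQ\le5N$ pulls, because $I$ is bounded. It remains to prove correctness. The constants $C$ below do not depend on $C_1$.

*A good allocation exists.* Apply Lemma 12 to the direction $u$ of $(\theta,-\rho S)$. For $k\in B$,
$$|x_k^\top\theta-\rho Sg_k|\le(1+\rho)(1+5\rho)Sw_*\le Q(1+7\rho)r_*.$$
By (3), each such arm has a query with $|s_e|\le(1+7\rho)r_*$. Every unit vector $(v,0)$ is at distance at least $\rho/\sqrt{1+\rho^2}\ge\rho/2$ from $\mathbb Ru$. Choosing one such query for each arm of $B$ and weighting them equally therefore gives $\lambda_{\min}(\Sigma)\ge c$.

*Estimating one offset.* Put $I_0=I((1+\eta)r_*)$ and $\nu=\log(K/\delta)/(NI_0)$. By (5),
$$\nu\le\frac{\epsilon^2}{C_1m},\qquad\nu\le\frac1{C_1K^2r_*^2},\qquad\text{and hence}\quad\nu\le\frac\epsilon{C_1\sqrt m\,Kr_*}.\tag{12}$$

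Consider a query with $|s_e|\le(1+9\rho)r_*$ that is asked at least $N/(KQ)$ times, and let $u_e=(\hat p_e-F(s_e))/F'(s_e)$. By Lemma 15(a), this is an average of independent centered variables with variance at most $C/I_0$ and absolute value at most $Cr_*/I_0$. By Bernstein's inequality, except with probability $\delta/(3KQ)$,
$$|u_e|\le C(\sqrt{K\nu}+r_*K\nu)\le C\sqrt{K\nu}=o(1/r_*).$$
Lemma 15(c) then gives
$$|\hat s_e-s_e|<\rho r_*,\qquad|\hat s_e-s_e-u_e|\le Cr_*K\nu.\tag{13}$$

*Screening.* By (13), a query with $|s_e|\le(1+7\rho)r_*$ is kept except with probability $\delta/(3KQ)$. A query with $|s_e|=(1+9\rho)r_*$ is discarded with the same guarantee. This extends to larger $|s_e|$, because $\hat p_e$ is stochastically increasing in $s_e$. Thus, except with probability $\delta/3$, all kept queries have $|s_e|\le(1+9\rho)r_*$, and $\Sigma=\Sigma(\pi)$ has least eigenvalue at least $c$. Condition on such an outcome.

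*Estimation.* For an arm $k$, put $\omega_e=\pi_ex_k^\top\Sigma^{-1}x_e$. Then
$$x_k^\top(\theta-\hat\theta)=\sum_e\omega_e(\hat s_e-s_e),\qquad\Big(\sum_e|\omega_e|\Big)^2\le\sum_{e:\pi_e>0}\frac{\omega_e^2}{\pi_e}=x_k^\top\Sigma^{-1}x_k\le Cm.$$

Since $N_e\ge\pi_eN$, the sum $\sum_e\omega_eu_e$ has variance at most $Cm/(NI_0)$. Since $N_e\ge N/(KQ)$, one observation contributes at most $C\sqrt m\,Kr_*/(NI_0)$ to it in absolute value. Apply Bernstein's inequality to this sum for each arm, and (13) to each kept query. Except with probability $2\delta/3$,
$$\max_k|x_k^\top(\theta-\hat\theta)|\le C\big(\sqrt{m\nu}+\sqrt m\,Kr_*\nu\big).$$
By (12), this is less than $\epsilon/2$ when $C_1$ is large. The recommended arm then has gap less than $\epsilon$. □

### A.4 The Optimal Margin and the Exponent

*Proof of Theorem 4.* Apply Proposition 8 to $a_{kj}=(1+2\rho)\gamma_{kj}/S$, and multiply the resulting point by $S/(1+2\rho)$. Its norm is at most $S$ and its margin is at least $(1-18\rho)r_*$.

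For the upper bound, let $\theta\ne0$ and apply Lemma 12 to the direction of $(\theta,0)$. Some arm has $|x_k^\top\theta|\le(1+\eta)Qr_*$, and this is also true when $\theta=0$. Every number in this range is within $(1+\eta)r_*$ of one of the stated presets. □

*Proof of Corollary 7.* By Theorem 6, with high probability over the features there is a dither for which its bound holds, so that bound applies to $\mathcal T^*$. For $\epsilon\le\sqrt m/(Kr_*)$, Theorems 5 and 6 give
$$\frac c{\ell\,I((1-\eta)r_*)}\le\frac{\mathcal T^*}{m\epsilon^{-2}\log(1/\delta)}\le\frac{C\ell}{I((1+\eta)r_*)}.$$
For general $\epsilon\le1$, the right side gains a factor of at most $K^2r_*^2$. Take logarithms, and use Lemma 15(a) together with $\log(1+r_*)\le\eta r_*+C$. The claim follows by letting $\eta$ tend to zero sufficiently slowly along the sequence. □

## B AUXILIARY RESULTS

**Lemma 13 (Moments of the mass of a plank).** *Let $q\le m$ be a positive integer, and let $\mu$ be a probability measure on $\mathbb R^m$ with $\mu(\operatorname{dist}(\theta,V)<D)\le\zeta$ for every $q$-dimensional subspace $V$. Let $A\subseteq\mathbb R$ have length at most $2w$, and put $p=\sqrt{2/\pi}\,w$. For $x\sim N(0,\mathrm{Id}_m)$,*
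$$\mathbb E_x\big[\mu(x^\top\theta\in A)^q\big]\le(p/D+\zeta)^q.$$

*Proof.* Draw $\theta_1,\dots,\theta_q$ independently from $\mu$. The left side is the probability that $x^\top\theta_i\in A$ for all $i$.

Let $D_i$ be the distance from $\theta_i$ to the span of its predecessors. Given all the vectors $\theta_1,\dots,\theta_q$ and the earlier inner products, $x^\top\theta_i$ is Gaussian with standard deviation $D_i$. The probability is therefore at most $\mathbb E\prod_i\min\{1,p/D_i\}$. Given $\theta_1,\dots,\theta_{i-1}$, the $i$th factor has mean at most $p/D+\zeta$. □

**Lemma 14 (Stability under sparse conditioning).** *Let $O\subseteq[K]$ have independent membership indicators. Let $O'$ retain each element of $O$ independently with probability $\beta$. If $h=h(O)$ has positive mean and $0\le h\le\Lambda\,\mathbb Eh$, then*
$$\mathbb E\,\big|\mathbb E[h\mid O']-\mathbb Eh\big|\le\sqrt{2\beta\log\Lambda}\ \mathbb Eh.$$

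*Proof.* Let $P$ be the law of $O$, and let $\tilde P$ have density $h/\mathbb Eh$ with respect to $P$. Then $\mathrm{KL}(\tilde P\|P)\le\log\Lambda$. By the chain rule, this divergence equals $\sum_id_i$, where $d_i$ is the conditional divergence of coordinate $i$ given all earlier coordinates.

Because $P$ is a product measure, convexity shows that conditioning on fewer coordinates cannot increase $d_i$. So the marginals of $\tilde P$ and $P$ on a set $W$ have divergence at most $\sum_{i\in W}d_i$.

Write $O'=O\cap W$, where $W$ is independent of $O$ and contains each index independently with probability $\beta$. By data processing, the two induced laws of $O'$ have divergence at most $\beta\log\Lambda$. Their likelihood ratio is $\mathbb E[h\mid O']/\mathbb Eh$, and Pinsker's inequality finishes the proof. □

**Lemma 15 (The two noise laws).** *The following hold with absolute constants.*

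*(a) $I(s)\asymp(1+|s|)e^{-s^2/2}$ for Gaussian noise, and $I(s)\asymp e^{-|s|}$ for logistic noise. In both cases:*

- *$I$ is bounded, and $I(s)\le C(1+|s|)F'(s)$;*
- *$I(s')\le CI(s)$ whenever $|s'|\ge|s|$;*
- *$I(\sqrt m\,r)\le CI(r)/m$ for $r\ge1$.*

*(b) If $|s-s'|\le2$ and every point between $s$ and $s'$ has absolute value at least $r$, then $\mathrm{kl}(F(s),F(s'))\le C(s-s')^2I(r)$.*

*(c) If $r\ge1$, $|s|\le2r$ and $|u|\le1/(32r)$, then $\hat s=F^{-1}(F(s)+uF'(s))$ is well defined. It satisfies $|\hat s-s|\le2|u|$ and $|\hat s-s-u|\le16ru^2$.*

*Proof.* Let $\chi=F'/(F(1-F))$, so that $I=F'\chi$. For logistic noise $\chi=1$. For Gaussian noise, Mills' inequalities give $\chi(s)\asymp1+|s|$. This proves the two estimates of $I$ in (a), and the listed properties follow from them.

For (b), bound the divergence by its symmetrization and apply the mean value theorem:
$$\mathrm{kl}(F(s),F(s'))\le(F(s)-F(s'))\big(\operatorname{logit}F(s)-\operatorname{logit}F(s')\big)=(s-s')^2F'(t)\chi(t'),$$
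where $t,t'$ lie between $s$ and $s'$. Since $|t-t'|\le2$, we have $\chi(t')\le C\chi(t)$. Hence $F'(t)\chi(t')\le CI(t)\le CI(r)$.

For (c), both laws satisfy $|(\log F')'(t)|\le1+|t|\le4r$ on $[-3r,3r]$. Put $\psi(t)=(F(s+t)-F(s))/F'(s)$. For $|t|\le1/(4r)$, integration gives $|\psi(t)-t|\le4rt^2$. In particular, $\psi(2|u|)\ge|u|$ and $\psi(-2|u|)\le-|u|$. So the solution of $\psi(t)=u$ has $|t|\le2|u|$ and $|t-u|\le16ru^2$. □

## C LIMITATIONS AND FUTURE WORK

The bounds are worst case over $\theta$, and a typical parameter may be much easier. They identify the exponent to first order, and we give no rate for the $o(1)$ terms. The constant $\sqrt{\pi/2}$ is specific to Gaussian features and a Euclidean parameter ball.

The condition $(\log K)^{11}=o(m)$ comes from Lemma 10 and has not been optimized. Neither has the $\epsilon$-independent term $K^2r_*^2$ in Theorem 6. We do not determine the optimal margin when $K/m$ stays bounded or when $Q$ grows. Extending the exponent to latent exponential families with vector-valued sufficient statistics also remains open.
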